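\documentclass[onecolumn,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bF}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\uR}{\underline{R}}
\DeclareMathOperator{\Ann}{Ann}

\title{Secure Linear Codes for Bilinear Computation with Many Colluders and Stragglers: The Exact Recovery Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entangled polynomial codes multiply block-partitioned matrices securely against $T$ colluding workers with recovery threshold $2R+2T-1$, whatever the number of workers, where $R$ is the bilinear complexity. This is known to be optimal among linear codes within a factor of $2$. We ask which invariant of the task belongs in the place of $2R$. For every bilinear task we define an integer $\kappa\le 2R$, its masked complexity. We prove that for linear codes over sufficiently large finite fields and $T\ge2\kappa$, the smallest recovery threshold that can be maintained for arbitrarily many workers is exactly $\kappa+2T-1$. Univariate polynomial codes attain it. We show that $\kappa$ is at least the border rank \emph{plus} any Koszul flattening bound. For the $2\times2\times2$ partition we prove $\kappa=14$ in all but finitely many characteristics, so in this regime the code built on Strassen's algorithm is exactly optimal. For two other families of tasks we compute $\kappa$ and find it smaller than $2R$ by a constant factor. The same formula holds for fully private computation from sufficiently large libraries.
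\end{abstract}

\section{Introduction}

Coded computing protects a distributed computation against slow workers and curious workers by assigning linear combinations of data and random keys \cite{poly,ct,lcc}. For matrices partitioned into $m$-by-$p$ and $p$-by-$n$ blocks, entangled polynomial codes \cite{ent} connect this problem to the bilinear complexity $R=R(p,m,n)$. Yu and Avestimehr \cite{ya} extended the connection to secure, private and batch computation. Their code hides both inputs from any $T$ workers and decodes from any $2R+2T-1$ results, however many workers straggle. They also note that every linear code needs $R+T$ workers.

Many other secure codes are known. They use degree tables \cite{gasp,bdt}, their extensions to general block partitions \cite{ask,grid}, and algebraic curves \cite{ag}. Converses that apply to all linear codes are scarcer. Makkonen and Hollanti \cite{mh} proved that a code tolerating a straggler has threshold at least $(m+n)p+2T-1$, and that a code with MDS keys has threshold at least $mn+\max\{m,n\}p+2T-1$. For $p=1$, D'Oliveira et al.\ \cite{ft} proved the bound $mn+m+n$ and determined the minimum number of workers at $T=1$. These bounds count dimensions of input and output spaces. They do not tell us whether a fast algorithm really has to be paid for twice, or whether rank is even the right measure of a task that must be computed securely.

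The goal of this paper is to answer the following question: \emph{as the number of colluders grows, what is the true constant term in the threshold $2R+2T-1$?} We consider linear codes and thresholds that, as in \cite{ya}, do not depend on the number of workers. For every bilinear task and every $T\ge4R$, we show that the correct replacement for $2R$ is an invariant $\kappa$ of the tensor. Its definition involves no workers and is symmetric in the three factors of the tensor.

We then bound and evaluate this invariant. In all but finitely many characteristics, the optimal threshold for $p=m=n=2$ and $T\ge28$ is $2T+13$, where the converses above give $2T+7$. In general, however, $\kappa$ is neither twice the rank nor twice the border rank. For a task of rank $2\ell$ and border rank $\ell+1$ we obtain $\kappa=3\ell+1$.

The converse shows that a good code must come from a curve of small genus, and that its decoder reads only a short divisor on that curve. The first step adapts the function field version of Freiman's $3k-4$ theorem, due to Couvreur and Z\'emor \cite{cz}, which follows Lev and Smeliansky \cite{ls}. We need a version for two different spaces, and prove it with a uniform position argument from Castelnuovo theory \cite{harris}. The second step is related to the determinantal equations of secant varieties of curves \cite{eks,ravi}.

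\section{Overview of Secure Linear Codes and Masked Complexity}

Throughout, $\bF$ is the algebraic closure of a finite field. A code has finitely many coefficients, so it is defined over a finite subfield, from which inputs and keys are drawn. Thus our constructions work over a sufficiently large extension field, and our converses hold over every finite subfield of $\bF$. For subspaces $V,V'$ of an algebra, $VV'$ denotes the span of all products.

\subsection{Linear Codes for Bilinear Tasks}

A \emph{task} is a nonzero trilinear form $\phi:U_1\times U_2\times U_3\to\bF$ on finite-dimensional spaces. Given blocks $A_j$ and $B_k$, the master wants the matrices $\sum_{j,k}\phi_{jkl}A_j^\intercal B_k$ for all $l$. Block matrix multiplication is denoted by $\langle m,p,n\rangle$. We write $R(\phi)$ and $\uR(\phi)$ for rank and border rank over $\bF$; see \cite{bcs}.

A \emph{linear code} with $N$ workers consists of key spaces $E_1,E_2$ of any finite dimensions, linear forms $a_i$ on $U_1\oplus E_1$, and linear forms $b_i$ on $U_2\oplus E_2$, for $i\in[N]$. The forms are applied to the input blocks and to independent uniform key blocks. Worker $i$ returns the product of its two coded blocks. As in \cite{ya}, the decoder is linear and uses neither inputs nor keys. So a set $\cK$ of workers \emph{decodes} if there are linear forms $c_i$ on $U_3$ such that
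\begin{equation}\label{eq:dec}
\phi(u_1,u_2,u_3)=\sum_{i\in\cK}a_i(u_1,w_1)\,b_i(u_2,w_2)\,c_i(u_3)
\qquad\text{for all }u_j\in U_j,\ w_j\in E_j .
\end{equation}
The code achieves \emph{recovery threshold} $K\le N$ if every set of $K$ workers decodes.

The information that a set $\cT$ of workers has about a uniform first input is proportional to the loss in rank when $\{a_i\}_{i\in\cT}$ is restricted to $E_1$. Hence the code is \emph{fully $T$-secure} exactly when, for all $|\cT|\le T$, the families $\{a_i\}_{i\in\cT}$ and $\{b_i\}_{i\in\cT}$ keep their ranks on $E_1$ and $E_2$ (cf.\ \cite[Theorem 2]{ft}). No MDS condition is assumed.

Let $K^*(\phi,T)$ be the least $K$ such that, for \emph{every} $N\ge K$, some fully $T$-secure linear code with $N$ workers achieves threshold $K$.

\subsection{Masked Complexity}

An entangled polynomial code embeds the task in the algebra $\bF^R$ and lifts the elements of that algebra to polynomials. We allow two further freedoms: the algebra may have nilpotents, and each argument may be perturbed along a subspace.

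\begin{definition}
A \emph{presentation} of $\phi$ consists of
\begin{itemize}
\item an algebra $\cR=\bF[x]/(P)$ of dimension $r$, and a functional $\tau$ on $\cR$ for which the pairing $\tau(ff')$ is perfect;
\item linear maps $\pi_j:U_j\to\cR$ and \emph{mask spaces} $Z_j\subseteq\cR$ of dimensions $z_j$, for $j=1,2,3$,
\end{itemize}
such that
\begin{equation}\label{eq:pres}
\phi(u_1,u_2,u_3)=\tau\Big(\prod_{j=1}^3\big(\pi_j(u_j)+\zeta_j\big)\Big)
\qquad\text{for all }u_j\in U_j,\ \zeta_j\in Z_j .
\end{equation}
Its \emph{cost} is $2r-z_1-z_2-z_3$. The \emph{masked complexity} $\kappa(\phi)$ is the least cost of a presentation.
\end{definition}

We write $V_j=\pi_j(U_j)+Z_j$, and take orthogonal complements with respect to the pairing. Setting one $u_j$ to zero in \eqref{eq:pres} gives
\begin{equation}\label{eq:orth}
\tau(Z_1V_2V_3)=\tau(V_1Z_2V_3)=\tau(V_1V_2Z_3)=0 .
\end{equation}

The admissible algebras are the finite products of rings $\bF[t]/(t^k)$. A rank decomposition is a presentation with $\cR=\bF^R$ and no masks, so $\kappa\le2R$. Computing modulo a polynomial with repeated roots is classical \cite{bcs}, as is sharing secrets that lie in an algebra \cite{codex}. The secure MatDot code \cite{ask} and the code $\mathsf{GASP}_{\mathrm{big}}$ \cite{gasp} correspond to $P=x^r$. The mask spaces are what is needed to make the count exact.

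We also recall the Koszul flattenings of Landsberg and Ottaviani \cite{lo}. Let $h_0,\dots,h_\nu\in U_3$, let $0\le q\le\nu$, and let $\xi_0,\dots,\xi_\nu$ be a basis of $\bF^{\nu+1}$. Consider
\begin{equation}\label{eq:kos}
\textstyle\bigwedge^q\bF^{\nu+1}\otimes U_1\to\bigwedge^{q+1}\bF^{\nu+1}\otimes U_2^*,
\qquad \omega\otimes u\mapsto\sum_i(\xi_i\wedge\omega)\otimes\phi(u,\cdot,h_i).
\end{equation}
Let $\rho(\phi)$ be the largest value of $\lceil \mathrm{rank}/\binom{\nu}{q}\rceil$ over all these maps and all orderings of the three factors. Then $1\le\rho(\phi)\le\uR(\phi)$. The case $q=0$ gives the ordinary flattening ranks.

\section{Secure, Private, Batch Computation and Main Results}

\subsection{Secure Computation}

\begin{theorem}\label{thm:main}
Let $\phi$ be a task and $\kappa=\kappa(\phi)$.
\begin{itemize}
\item[(a)] If $T\ge\kappa$, then for every $N\ge\kappa+2T-1$ there is a fully $T$-secure linear code, given by evaluating univariate polynomials, that achieves threshold $\kappa+2T-1$.
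\item[(b)] If $T\ge2$, then every fully $T$-secure linear code with threshold $K$ and $N\ge K2^K$ workers satisfies $K\ge 2T-1+\min\{\kappa,T/2\}$.
\end{itemize}
Consequently, for all $T\ge2\kappa$, and in particular for all $T\ge4R(\phi)$,
\[
K^*(\phi,T)=\kappa(\phi)+2T-1 .
\]
\end{theorem}

\begin{remark}
In this range, multivariate polynomials, algebraic geometry codes and unstructured linear codes cannot improve on univariate polynomials. Moreover, $\kappa$ is invariant under permuting the factors, so the optimal threshold for $\langle m,p,n\rangle$ is symmetric in $m,p,n$. Without security it is not: the optimal thresholds for $\langle p,1,1\rangle$ and $\langle1,p,1\rangle$ are $p$ and $2p-1$ \cite{ent}.
\end{remark}

\begin{theorem}\label{thm:bounds}
Every task satisfies
\[
\max\{R(\phi)+1,\ \uR(\phi)+\rho(\phi)\}\le\kappa(\phi)\le2R(\phi).
\]
\end{theorem}

\begin{remark}\label{rem:square}
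Over $\mathbb C$, the map \eqref{eq:kos} for $\langle n,n,n\rangle$ is injective for $\nu=2n-2$, $q=n-1$ and suitable $h_i$ \cite{lo}. The $h_i$ can be taken integral. So for each $n$, in all but finitely many characteristics, $\rho\ge2n^2-n$. For $T\ge2\kappa$ we get
\[
K^*(\langle n,n,n\rangle,T)\ \ge\ \uR(\langle n,n,n\rangle)+2n^2-n+2T-1\ \ge\ 4n^2-2n+2T-1 ,
\]
compared with $2n^2+2T-1$ in \cite{mh}.
\end{remark}

\begin{remark}
A hypothesis of the form $T=\Omega(\kappa)$ is necessary. For $\langle n,1,n\rangle$ we have $\rho=R=n^2$, so $\kappa=2n^2$. For even $n\ge6$ and $T=\kappa/8$, the code $\mathsf{COVER}_{n/2}$ of \cite[Theorem 2]{bdt} achieves the smaller threshold $\kappa-n+2T-1$.
\end{remark}

\begin{theorem}\label{thm:exact}
The following values are exact.
\begin{itemize}
\item[(a)] In all but finitely many characteristics, $\kappa(\langle2,2,2\rangle)=14$. Hence $K^*(\langle2,2,2\rangle,T)=2T+13$ for $T\ge28$.
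\item[(b)] The truncated convolution, which computes $\sum_{i+j=k}A_i^\intercal B_j$ for $0\le k<\ell$, has $\kappa=2\ell$.
\item[(c)] The task that computes $\sum_{i=1}^\ell A_i^\intercal B_i$ together with $A_1^\intercal B_0,\dots,A_\ell^\intercal B_0$ has $\kappa=3\ell+1$. Each of its presentations without masks costs at least $4\ell$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (a) says that the code of \cite{ya} built on Strassen's algorithm \cite{s69} attains $K^*$ for $T\ge28$. The task in (b) has rank $2\ell-1$ \cite{as}. The task in (c) is Strassen's tensor \cite{s87}, of rank $2\ell$ and border rank $\ell+1$. On these tasks the construction of \cite{ya} has $2R=4\ell-2$ and $2R=4\ell$, so it is not optimal for $\ell\ge2$ and $T\ge\kappa$.
\end{remark}

\subsection{Private Computation}

The fully private setting of \cite{ya} was extended to $T$ colluders by Zhu and Li \cite{zl}, with threshold $2R+2T-1$. The workers store libraries $A^{(1)},\dots,A^{(M)}$ and $B^{(1)},\dots,B^{(M)}$. The master wants the task evaluated on $(A^{(D)},B^{(D)})$, for a uniform index $D$. In a linear scheme, the query to worker $i$ is a random pair of linear forms, $a_i$ on $U_1^M$ and $b_i$ on $U_2^M$, over a finite subfield. Threshold $K$ means that any $K$ workers decode linearly, for every $D$ and every realization of the queries. The scheme is \emph{fully $T$-private} if the queries to any $T$ workers are jointly independent of $D$.

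\begin{theorem}\label{thm:priv}
Let $T\ge2\kappa(\phi)$ and $K_0=\kappa(\phi)+2T-1$. Fully $T$-private linear schemes achieve threshold $K_0$ for all $M$ and all $N\ge K_0$. If $N\ge K_02^{K_0}$ and $M>2T\binom NT$, no such scheme achieves a smaller threshold.
\end{theorem}

\subsection{Batch Computation}

A batch of $L$ tasks is the direct sum $\phi^{\oplus L}$, so Theorems \ref{thm:main}, \ref{thm:bounds} and \ref{thm:priv} apply to it as they stand. In their range, the exact replacement for the term $2LR$ of \cite{ya} is $\kappa(\phi^{\oplus L})$. Ranks of flattenings add over direct sums. In the characteristics of Remark \ref{rem:square}, this gives $\kappa(\langle n,n,n\rangle^{\oplus L})\ge L(4n^2-2n)$.

\section{Achievability Schemes for Secure Computation}\label{sec:ach}

Take a presentation of cost $\kappa$, and let $T\ge\max\{z_1,z_2\}$. Section \ref{sec:bounds} shows that some optimal presentation has $z_1,z_2<\kappa$, so the following construction proves Theorem \ref{thm:main}(a).

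In Step 1, we lift to polynomials. For $j=1,2$ put $n_j=T+r-z_j\ge r$. Let $E_j$ consist of the polynomials of degree less than $n_j$ whose residues modulo $P$ lie in $Z_j$. Then $\dim E_j=n_j-r+z_j=T$. Let $\hat\pi_j(u)$ be the representative of $\pi_j(u)$ of degree less than $r$. The encoding polynomials are
\[
f_j=\hat\pi_j(u_j)+w_j,\qquad w_j\in E_j .
\]
By \eqref{eq:orth}, the product $f_1f_2$ lies in
\[
\cM=\{h:\ \deg h<n_1+n_2-1,\ \ h\bmod P\in Z_3^\perp\}.
\]
Since $n_1+n_2-1\ge r$, this space has dimension $K=n_1+n_2-1-z_3=\kappa+2T-1$.

In Step 2, we choose points $y_1,\dots,y_N$ and give $f_1(y_i)$ and $f_2(y_i)$ to worker $i$. We require any $T$ of the evaluations to be linearly independent on $E_1$ and on $E_2$, and any $K$ of them to be independent on $\cM$. Each requirement is the nonvanishing of a nonzero polynomial in the $y_i$, so all can be met. The first requirement gives full $T$-security. By the second, any $K$ results determine $f_1f_2$ linearly. The master then computes $\tau(f_1f_2\pi_3(u_3))$, which is the desired output by \eqref{eq:pres}.

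\section{Bounds on the Masked Complexity}\label{sec:bounds}

In this section we prove Theorem \ref{thm:bounds}. Call a presentation \emph{regular} if each $V_j$ contains a unit of $\cR$. The three lemmas below hold for every ordering of the factors.

\begin{lemma}\label{lem:ideal}
Let $I$ be a nonzero ideal of $\cR$, and let $U_1'=\pi_1^{-1}(I+Z_1)$. The restriction of $\phi$ to $U_1'\times U_2\times U_3$ has a presentation over $\cR'=\cR/\Ann(I)$, which has dimension $\dim I$. Its first mask space has dimension $\dim(Z_1\cap I)$. For $j=2,3$, its spaces $V_j'$ and $Z_j'$ are the images of $V_j$ and $Z_j$. In particular, $\kappa(\phi)$ is attained by a regular presentation.
\end{lemma}

\begin{proof}
Write $I=Q\cR$ with $Q\mid P$. Multiplication by $Q$ identifies $\cR'=\bF[x]/(P/Q)$ with $I$, and $\tau'(f)=\tau(Qf)$ gives a perfect pairing on $\cR'$. Modify $\pi_1$ on $U_1'$ by a linear map into $Z_1$ so that its values lie in $I$. Dividing these values and $Z_1\cap I$ by $Q$ gives the presentation.

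Suppose that $V_1$ contains no unit. Since $\bF$ is infinite, $V_1$ lies in one of the finitely many maximal ideals $I$. Then $U_1'=U_1$, the dimension $r$ drops by one, $z_1$ is unchanged, and each of $z_2,z_3$ drops by at most one. So the cost does not increase. We repeat until the presentation is regular.
\end{proof}

\begin{lemma}\label{lem:border}
Every presentation satisfies $\uR(\phi)\le r-z_3$.
\end{lemma}

\begin{proof}
Lift $V_1,V_2$ to spaces of polynomials of degree less than $r$, and let $\cM\subset\bF[x]$ be the product of the lifts. For $Q\mid P$, let $S_Q\subseteq\cM^*$ be the annihilator of $\cM\cap(Q)$. We claim that $S_Q$ lies in the closure, in the Grassmannian, of the set of subspaces spanned by point evaluations.

This is trivial for $Q=1$. Assume it for $Q$, and let $Q'=(x-\theta)Q$ divide $P$, with $S_{Q'}\ne S_Q$. On $\cM\cap(Q)$, the functional $f\mapsto(f/Q)(y)$ is nonzero for $y=\theta$. So its kernel varies algebraically with $y$ near $\theta$. At $y=\theta$ the kernel is $\cM\cap(Q')$. When $Q(y)\ne0$ it is $\cM\cap(Q)\cap\ker\mathrm{ev}_y$. Thus $S_{Q'}$ is the limit of the spaces $S_Q\oplus\bF\,\mathrm{ev}_y$ as $y\to\theta$. Each of these lies in the required closure by induction, which proves the claim.

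Every slice $\phi(\cdot,\cdot,u_3)$ is the pullback of an element of $S_P$ under $(u_1,u_2)\mapsto\hat\pi_1(u_1)\hat\pi_2(u_2)$. A point evaluation pulls back to a form of rank at most one. Therefore $\uR(\phi)\le\dim S_P=\dim V_1V_2$, which is at most $r-z_3$ by \eqref{eq:orth}.
\end{proof}

\begin{lemma}\label{lem:kos}
If $V_3$ contains a unit, then the map \eqref{eq:kos} has rank at most $\binom\nu q(r-z_1-z_2)$.
\end{lemma}

\begin{proof}
For $h_0,\dots,h_\nu\in V_3$, define $\partial(\omega\otimes f)=\sum_i(\xi_i\wedge\omega)\otimes h_if$ on $\bigwedge\bF^{\nu+1}\otimes\cR$. Then $\partial^2=0$. It suffices to bound the rank of the induced map
\[
\textstyle\bigwedge^q\bF^{\nu+1}\otimes V_1\to\bigwedge^{q+1}\bF^{\nu+1}\otimes\cR/V_2^\perp .
\]
By semicontinuity of rank we may assume that $h_0$ is a unit. Then $\partial$ is injective on the elements that do not involve $\xi_0$. Hence an element of $\ker\partial$ is determined by its terms that involve $\xi_0$.

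The space $\partial(\bigwedge^q\bF^{\nu+1}\otimes V_1)$ lies in $\ker\partial$ and has coefficients in $V_1V_3\subseteq Z_2^\perp$. So its dimension is at most $\binom\nu q(r-z_2)$. Its subspace $\partial(\bigwedge^q\bF^{\nu+1}\otimes Z_1)$ has dimension at least $\binom\nu qz_1$. That subspace has coefficients in $Z_1V_3\subseteq V_2^\perp$, so it vanishes in the quotient.
\end{proof}

Now take an optimal regular presentation, and order the factors so that a map \eqref{eq:kos} attains $\rho(\phi)$. The last two lemmas give
\begin{equation}\label{eq:split}
\kappa=(r-z_3)+(r-z_1-z_2)\ge\uR(\phi)+\rho(\phi).
\end{equation}
Lemma \ref{lem:kos} with $\nu=q=0$ also gives $r-z_i-z_j\ge1$ for all $i\ne j$. Hence $z_i<r-z_j<\kappa$, as was used in Section \ref{sec:ach}.

Finally, take the code of Section \ref{sec:ach} with $N=\kappa+2T-1$. Choose $w_1$ as a linear function of $u_1$ so that the first $T$ forms $a_i$ vanish. Choose $w_2$ as a linear function of $u_2$ so that the next $T$ forms $b_i$ vanish. Then \eqref{eq:dec} becomes a decomposition of $\phi$ with $\kappa-1$ terms, so $R(\phi)\le\kappa-1$. This completes the proof of Theorem \ref{thm:bounds}.

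\section{Converse for Secure Computation}

In this section we prove Theorem \ref{thm:main}(b). Fix a fully $T$-secure linear code with $T\ge2$, threshold $K=2T-1+e$, and $N\ge K2^K$. We may assume that
\begin{equation}\label{eq:small}
2e\le T,\qquad\text{so that}\qquad K<3T .
\end{equation}
We will construct a presentation of cost at most $e$.

\subsection{Finding a Curve}

The tensors $a_i\otimes b_i$ span a space of dimension at most $K$. Indeed, choose a basis among them and expand a nonzero slice of $\phi$ in it. Deleting a basis element with nonzero coefficient leaves a set that does not decode, and such a set has fewer than $K$ elements. Similarly, fewer than $K$ of the tensors are zero.

The nonzero tensors give points of the intersection $X$ of a Segre variety with a projective space of dimension at most $K-1$. Since $X$ is cut out by quadrics, it has at most $2^{K-1}$ irreducible components. To see this, start from the projective space. Repeatedly replace a variety not contained in $X$ by the components of its intersection with a defining quadric that does not contain it. By B\'ezout's theorem, the sum of $2^{\dim}\cdot\deg$ over the varieties never increases.

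As $N\ge K2^K$, one component contains the points of a set $\cK$ of $K$ workers. The forms $\{a_i\}_{i\in\cK}$ have rank at least $T+1$. Otherwise security, applied to a basis among them, would give for every $u_1$ a key $w_1$ at which they all vanish, and \eqref{eq:dec} would give $\phi=0$. By security again, their restrictions to $E_1$ have rank at least $T$. The same holds for the $b_i$.

In particular, the component is not a point. Any finite subset of an irreducible projective variety of positive dimension lies on an irreducible curve in that variety; this is a standard consequence of Bertini's theorem \cite{cp}. Take such a curve through the points of $\cK$. Let $Y$ be its normalization and $g$ its genus.

The two factors of the Segre variety give line bundles $\cL_1,\cL_2$ on $Y$, of degrees $d_1,d_2$, and linear maps $U_j\oplus E_j\to H^0(\cL_j)$. Let $\cA,\cB$ be the images of these maps. Let $\cZ\subseteq\cA$ and $\cW\subseteq\cB$ be the images of $E_1$ and $E_2$. The systems $\cA$ and $\cB$ have no base points. The ratios of sections of $\cA$ and the ratios of sections of $\cB$ together generate $\bF(Y)$. Moreover,
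\begin{equation}\label{eq:dims}
\dim\cA,\ \dim\cB\ge T+1,\qquad \dim\cZ,\ \dim\cW\ge T,\qquad \dim\cA\cB\le K .
\end{equation}

Put $\cL=\cL_1\otimes\cL_2$. Evaluating at points of $Y$ above $\cK$ turns \eqref{eq:dec} into functionals $\lambda_{u_3}$ on $H^0(\cL)$, linear in $u_3$, with
\begin{equation}\label{eq:lam}
\lambda_{u_3}(f_1f_2)=\phi(u_1,u_2,u_3)\qquad\text{whenever $f_j$ is the image of $(u_j,w_j)$.}
\end{equation}

\subsection{Bounding the Degrees and the Genus}

\begin{lemma}\label{lem:freiman}
For $j=1,2$ we have $d_j\le T+e-2$ and $h^1(\cL_j)=0$. Moreover, $g\le e-2$.
\end{lemma}

\begin{proof}
By symmetry assume $d_1\le d_2$. We first show that the ratios of sections of $\cB$ alone generate $\bF(Y)$. Suppose that they generate a proper subfield $F'$. After dividing each system by one of its sections, we have $1\in\cA\not\subseteq F'$ and $\cB\subseteq F'$. Choose an $F'$-linear map $\eta:\bF(Y)\to F'$ with $\eta(1)=0$ and $\eta(\cA)\ne0$.

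Nonzero finite-dimensional subspaces $V,V'$ of $\bF(Y)$ satisfy $\dim VV'\ge\dim V+\dim V'-1$, as one sees from orders of vanishing at a point. Hence
\[
\dim\cA\cB\ \ge\ \dim\big((\cA\cap\ker\eta)\cB\big)+\dim\big(\eta(\cA)\cB\big)\ \ge\ \dim\cA+2\dim\cB-2\ >\ 3T .
\]
This contradicts \eqref{eq:small}. So $\cB$ maps $Y$ birationally onto its image.

For general $b\in\cB$, the zero divisor $H$ of $b$ therefore consists of $d_2$ distinct points with distinct images. Trivialize the bundles at these points. Restriction to $H$ kills $b\cA$, so
\begin{equation}\label{eq:restr}
K\ge\dim\cA+\dim(\cA\cB)|_H .
\end{equation}
The bundles $\cL_j(-H)$ have degree at most zero, so each has at most one independent section. Thus $\dim\cA|_H\ge T$ and $\dim\cB|_H\ge T$.

We use Kneser's theorem for codes \cite[Lemma 2.7 and Theorem 3.3]{mz}. For nonzero subspaces $V,V'\subseteq\bF^H$, the stabilizer $\{v:vVV'\subseteq VV'\}$ is spanned by the indicator vectors of the blocks of a partition of $H$. The theorem states that $\dim VV'$ is at least $\dim V+\dim V'$ minus the number of blocks. We apply it to $\cA|_H$ and $\cB|_H$. The partition does not depend on the trivializations.

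For general $b$, the partition has one block or consists of singletons. To prove this, consider the triples $([b],y,y')\in\bP(\cB)\times Y\times Y$ in which $y,y'$ are zeros of $b$ with distinct images under $\cB$. They form a projective bundle over a nonempty open subset of $Y\times Y$. So they form an irreducible variety, of dimension $\dim\bP(\cB)$.

The triples for which $H$ is reduced and $y,y'$ lie in the same block form a constructible subset. This follows from Chevalley's theorem, since the condition is a Boolean combination of rank conditions once the points of $H$ are ordered. Either this subset or its complement has smaller dimension, and so misses the fiber over a general $[b]$. This proves the dichotomy.

If there is one block, then \eqref{eq:restr} gives $K\ge(T+1)+(2T-1)=3T$, a contradiction. So the blocks are singletons. Since $\cA\cB$ has no base points, $(\cA\cB)|_H=\bF^H$. Now \eqref{eq:restr} gives $d_1\le d_2\le K-T-1=T+e-2$.

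If $h^1(\cL_j)>0$, Clifford's theorem gives $T+1\le d_j/2+1$. Then $T\le e-2$, contrary to \eqref{eq:small}. So $T+1\le h^0(\cL_j)=d_j+1-g$, and $g\le e-2$.
\end{proof}

\subsection{Localizing the Decoder}

Put $\sigma=d_1+d_2+1-2T$. Lemma \ref{lem:freiman} gives $\sigma\le2e-3$. Together with \eqref{eq:small}, it also gives
\begin{align}
d_j-\sigma&=2T-1-d_{3-j}\ge e+1>g, \label{eq:n1}\\
d_1+d_2-2\sigma&=2T-1-\sigma\ge2e+2>\max\{\sigma,2g\}. \label{eq:n2}
\end{align}

Let $\Lambda$ be the space of functionals on $H^0(\cL)$ that vanish on $\cZ\cB+\cA\cW$. By \eqref{eq:lam} it contains every $\lambda_{u_3}$. We say that an effective divisor $G$ \emph{supports} $\lambda$ if $\lambda$ vanishes on $H^0(\cL(-G))$. It is a \emph{minimal support} if no effective divisor $G'<G$ supports $\lambda$.

\begin{lemma}\label{lem:local}
There is an effective divisor of degree at most $\sigma$ that supports every $\lambda\in\Lambda$.
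\end{lemma}

\begin{proof}
For $\lambda\in\Lambda$, consider the bilinear form $\lambda(f_1f_2)$ on $H^0(\cL_1)\times H^0(\cL_2)$. It vanishes on $\cZ\times\cB$. By \eqref{eq:dims}, its rank is at most
\begin{equation}\label{eq:rank}
(d_1+1-g-T)+(d_2+1-g-T-1)=\sigma-2g .
\end{equation}

\emph{Claim.} If $G$ is a minimal support of $\lambda\in\Lambda$, of degree $r\le\max\{d_1,2\sigma\}$, then $r\le\sigma$.

Indeed, $\lambda$ is induced by a functional on $H^0(\cL|_G)\cong\mathcal O_G$. By minimality, this functional vanishes on no minimal ideal, and hence on no nonzero ideal. So it pairs $H^0(\cL_1|_G)$ and $H^0(\cL_2|_G)$ perfectly. The image of $H^0(\cL_j)$ in $H^0(\cL_j|_G)$ has codimension $h^1(\cL_j(-G))$. By Riemann--Roch, this is at most $g+\max\{0,r-d_j\}$. The rank of our form is at least $r$ minus the two codimensions. Comparing with \eqref{eq:rank}, we get
\[
\sigma\ \ge\ r-\max\{0,r-d_1\}-\max\{0,r-d_2\}=\min\{r,\ d_1,\ d_2,\ d_1+d_2-r\}.
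\]
The last three entries exceed $\sigma$, by \eqref{eq:n1} and \eqref{eq:n2}. This proves the claim.

The bound \eqref{eq:rank} is less than $h^0(\cL_1)$. So for each $\lambda\in\Lambda$, some nonzero $f_1\in H^0(\cL_1)$ satisfies $\lambda(f_1H^0(\cL_2))=0$. The zero divisor of $f_1$ has degree $d_1$ and supports $\lambda$. By the claim, every $\lambda\in\Lambda$ has a minimal support of degree at most $\sigma$.

Among all these minimal supports choose one of largest degree, say $G$ for $\lambda$. Let $\mu\in\Lambda$ have a minimal support $G_\mu$ of degree at most $\sigma$. Let $G'$ be the pointwise maximum of $G$ and $G_\mu$. Then $\deg G'\le2\sigma$, so $H^0(\cL)\to H^0(\cL|_{G'})$ is surjective by \eqref{eq:n2}. We may therefore view $\lambda$ and $\mu$ as functionals on $\mathcal O_{G'}$. A functional on $\mathcal O_{G'}$ that is supported by two subdivisors of $G'$ is supported by their pointwise minimum.

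At each point $y$ of $G'$, the multiplicity of $G'$ equals that of $G$ or that of $G_\mu$. By minimality, $G'-y$ does not support both $\lambda$ and $\mu$. Hence $G'$ is a minimal support of a general combination of $\lambda$ and $\mu$. The claim gives $\deg G'\le\sigma$, and the choice of $G$ gives $G'=G$. So $G$ supports $\mu$.
\end{proof}

\subsection{Extracting a Presentation}

Let $G$ be the divisor of Lemma \ref{lem:local}, and let $r=\deg G\le\sigma$. Since $Y$ is smooth, $\cR=\mathcal O_G$ is a product of rings $\bF[t]/(t^k)$. Fix any $\tau$ giving a perfect pairing, and trivialize $\cL_1$ and $\cL_2$ on $G$. By \eqref{eq:n2}, $H^0(\cL)\to\cR$ is surjective. So there is an injective linear map $\lambda\mapsto h_\lambda$ from $\Lambda$ to $\cR$ with $\lambda(f)=\tau(h_\lambda\cdot f|_G)$.

For $j=1,2$, let $\pi_j$ be the map $U_j\to H^0(\cL_j)\to\cR$. Set
\[
\pi_3(u_3)=h_{\lambda_{u_3}},\qquad Z_1=\cZ|_G,\qquad Z_2=\cW|_G,\qquad Z_3=\{h_\lambda:\lambda(\cA\cB)=0\}.
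\]
By \eqref{eq:lam}, this is a presentation of $\phi$.

By \eqref{eq:n1}, the bundle $\cL_j(-G)$ has degree greater than $g$. Riemann--Roch and Clifford's theorem then give $h^1(\cL_j(-G))\le g/2$. Therefore
\begin{align*}
z_j&\ge T-h^0(\cL_j(-G))\ge T-d_j+r-1+g/2\qquad(j=1,2),\\
z_3&=h^0(\cL)-\dim\cA\cB\ge d_1+d_2+1-g-K .
\end{align*}
Adding these inequalities gives $2r-z_1-z_2-z_3\le K-2T+1=e$. Hence $\kappa\le e$, which completes the proof of Theorem \ref{thm:main}.

\section{Exact Values of the Masked Complexity}

In this section we prove Theorem \ref{thm:exact}.

\subsection{Optimality of Strassen's Algorithm}

Write $\phi=\langle2,2,2\rangle$ as $\mathrm{tr}(X_1X_2X_3)$. Every permutation of the factors gives an isomorphic tensor. We use two published results.
\begin{itemize}
\item Over $\mathbb C$, $\uR(\phi)=7$ \cite{lan}. So some polynomial with integer coefficients vanishes on all tensors of rank at most $6$ and takes a nonzero integer value at $\phi$. Thus $\uR(\phi)=7$ in every characteristic that does not divide this value.
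\item In characteristic other than $2$ and $3$, every commutative algebra of dimension $k\le7$ is a flat limit of copies of $\bF^k$ \cite{cevv}. Its multiplication therefore has border rank at most $k$.
\end{itemize}
We exclude the finitely many characteristics in which one of these is unavailable.

Take $\nu=2$ and $q=1$ in \eqref{eq:kos}. Let $h_0$ be the identity matrix, and let $h_1,h_2$ be the two off-diagonal matrix units. The map becomes $(Y_0,Y_1,Y_2)\mapsto(h_iY_j-h_jY_i)_{i<j}$. It is injective, because $h_1h_2-h_2h_1$ is invertible. Hence its restriction to an $s$-dimensional subspace of $U_1$ has rank $3s$. In particular, $\rho\ge6$.

Strassen's algorithm gives $\kappa\le14$. Suppose that a regular presentation has cost at most $13$. For every ordering $(i,j,k)$ of the factors, Lemmas \ref{lem:border} and \ref{lem:kos} give $r-z_k\ge7$ and $r-z_i-z_j\ge6$. By \eqref{eq:split}, all of these are equalities. Hence $r=8$ and $z_1=z_2=z_3=1$.

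Write $Z_j=\bF\zeta_j$ and $I_j=\Ann(\zeta_j)$. No nonzero element of $U_j$ has a zero slice, so $\pi_j$ is injective modulo $Z_j$, and $\dim V_j=5$.

Let $r'=\dim I_3\le7$. The pairing $\tau(\zeta_3ff')$ is perfect on $\cR/I_3$. The images of $V_1$ and $V_2$ are orthogonal for it, so their dimensions sum to at most $8-r'$. Equivalently,
\begin{equation}\label{eq:iso}
\dim(V_1\cap I_3)+\dim(V_2\cap I_3)\ge r'+2 .
\end{equation}
In particular $I_3\ne0$. Apply Lemma \ref{lem:ideal} to $I_3$. Put $s=\dim U_1'$ and $\epsilon=\dim(Z_1\cap I_3)\in\{0,1\}$, so that $\dim(V_1\cap I_3)=s+\epsilon$. The spaces $V_2'$ and $V_3'$ contain units. Writing $z_2'=\dim Z_2'$, Lemma \ref{lem:kos} gives
\begin{equation}\label{eq:sub}
r'-\epsilon-z_2'\ge 3s/2 .
\end{equation}

We improve this in two cases. If $s=4$, Lemma \ref{lem:border} gives $r'-\epsilon\ge7$. If $s=2$, the matrices in $U_1'$ cannot have both a common right kernel vector and a common left kernel vector. So the ordinary flattening out of $U_2$, or the one out of $U_3$, has rank $4$. Lemma \ref{lem:kos} with $q=0$ then gives $r'-\epsilon\ge4$. Altogether,
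\[
r'-\epsilon\ \ge\ 0,\,2,\,4,\,5,\,7\qquad\text{for}\qquad s=0,\,1,\,2,\,3,\,4 .
\]
As $r'\le7$, it follows that $2(s+\epsilon)\le r'+2$, with equality only for $(s,\epsilon,r')=(3,1,6)$. The same holds with $V_2$ in place of $V_1$. So \eqref{eq:iso} forces equality for both.

Now \eqref{eq:sub} reads $5-z_2'\ge9/2$. Thus $z_2'=0$, which means $\zeta_2I_3=0$, or $I_3\subseteq I_2$. The argument applies to every ordering of the factors. Hence $I_1=I_2=I_3$ is a single ideal $I$ of dimension $6$. It contains each $\zeta_j$, and it meets each $V_j$ in dimension $4$.

Choose units $v_j\in V_j$. Replace $\pi_j$ and $\zeta_j$ by $v_j^{-1}\pi_j$ and $v_j^{-1}\zeta_j$, and replace $\tau$ by $f\mapsto\tau(v_1v_2v_3f)$. Then every $V_j$ contains $1$ and lies in the $7$-dimensional subalgebra $\bF\oplus I$. The line $\bF\zeta_1$ is an ideal of this subalgebra, because $\zeta_1I=0$. Also $\tau(\zeta_1)=0$ by \eqref{eq:orth}.

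So $\phi$ is a restriction of the multiplication tensor of the $6$-dimensional commutative algebra $(\bF\oplus I)/\bF\zeta_1$. This gives $\uR(\phi)\le6$, a contradiction. Part (a) follows.

\subsection{Tasks Whose Masked Complexity Is Less than Twice the Rank}

The truncated convolution is multiplication in $\bF[x]/(x^\ell)$, so it has a presentation of cost $2\ell$. It has a flattening of rank $\ell$, so Theorem \ref{thm:bounds} gives $\kappa\ge2\ell$. This proves part (b).

The task in part (c) is the form $\sum_{i=1}^\ell\alpha_i(\beta_i\gamma_0+\beta_0\gamma_i)$. Let $\cR=(\bF[t]/(t^2))^\ell$, and let $\tau$ be the sum of the coefficients of $t$. Following Strassen's border rank identity \cite{s87}, put
\[
\pi_1(\alpha)=(\alpha_i)_i,\qquad \pi_2(\beta)=(\beta_0+t\beta_i)_i,\qquad \pi_3(\gamma)=(\gamma_0+t\gamma_i)_i .
\]
Take $Z_1=\{(t\theta_i)_i:\sum_i\theta_i=0\}$ and $Z_2=Z_3=0$. A mask contributes $\beta_0\gamma_0\sum_i\theta_i=0$ to \eqref{eq:pres}. So this is a presentation, of cost $4\ell-(\ell-1)=3\ell+1$.

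Conversely, take a regular presentation and a unit $v\in V_1$. The pairing $\tau(vff')$ is perfect on $\cR$. Its restriction to $V_2\times V_3$ has the rank of a slice of the task with $\alpha$ fixed, which is at most $2$. Since $\dim V_j=\ell+1+z_j$ for $j=2,3$, we obtain
\[
2\ge(\ell+1+z_2)+(\ell+1+z_3)-r,\qquad\text{that is,}\qquad r-z_2-z_3\ge2\ell .
\]
The task has a flattening of rank $\ell+1$, so Lemma \ref{lem:border} gives $r-z_1\ge\ell+1$. The cost is therefore at least $3\ell+1$. The reduction in Lemma \ref{lem:ideal} creates no masks, so a presentation without masks has $r\ge2\ell$ and costs at least $4\ell$.

\section{Achievability and Converse for Private Computation}

In this section we prove Theorem \ref{thm:priv}. For achievability we secret-share the request, as in \cite{zl}. Take the code of Section \ref{sec:ach}. The master draws independent uniform linear maps $\Gamma_j:U_j^M\to E_j$ over the field of definition. It sends worker $i$ the forms
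\[
\boldsymbol u\mapsto a_i(u^{(D)},\Gamma_1\boldsymbol u),\qquad \boldsymbol u\mapsto b_i(u^{(D)},\Gamma_2\boldsymbol u).
\]
Decoding follows from \eqref{eq:dec}. Any $T$ of the $a_i$ are independent on $E_1$, and any $T$ of the $b_i$ are independent on $E_2$. So any $T$ queries are jointly uniform, whatever $D$ is.

For the converse, fix a set $\cT$ of $T$ workers. Their queries define maps $U_1^M\to\bF^{\cT}$ and $U_2^M\to\bF^{\cT}$. Call an index \emph{essential} for $\cT$ if deleting the corresponding summand shrinks the image of one of these maps. Each image is spanned by the images of at most $T$ summands, so at most $2T$ indices are essential.

Since $D$ is uniform and independent of these queries, it is essential for $\cT$ with probability at most $2T/M$. As $M>2T\binom NT$, there is a realization in which $D$ is essential for no $\cT$. In that realization, regard the other $M-1$ summands on each side as the key space. The result is a fully $T$-secure linear code with the same threshold. Theorem \ref{thm:main}(b) shows that this threshold is at least $K_0$.

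\section{Conclusion and Future Directions}

For linear codes that tolerate arbitrarily many stragglers and at least $2\kappa$ colluders, we reduced the optimal recovery threshold of every bilinear task to one invariant of its tensor. In this regime entangled polynomial codes are exactly optimal for the $2\times2\times2$ partition, outside finitely many characteristics. For other tasks, nilpotents and masks improve the constant term by a constant factor.

Several questions remain open. We have not determined $\kappa(\langle m,p,n\rangle)$ in general, and we do not know whether $\kappa<2R$ for some matrix multiplication tensor. We also do not know whether $\kappa\ge2\uR$ for every task. Our converse assumes exponentially many workers. This assumption is used only to find the curve, and it would be interesting to know whether $N=O(T)$ suffices. Finally, the argument needs both key spaces to be large, so it does not cover one-sided security.

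\end{document}
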